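# Sharp Iteration Bounds for Sequential Convex MINLP with Separable and Block-Separable Non-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SC-MINLP algorithm of D'Ambrosio, Lee and Wächter treats mixed-integer nonlinear programs whose non-convexity is a sum of univariate terms. It interpolates the concave pieces of these terms, and it makes each solution of the resulting relaxation a new breakpoint. Their convergence theorem states that limit points of the iterates are global solutions. We determine the worst-case number of iterations of this algorithm, and of an extension in which each term depends on up to $d$ variables. We assume that the terms are piecewise convex or concave, that they are Lipschitz on the concave pieces, and that the relaxations are solved exactly.

For $d=1$, the violations of a constraint, summed over the entire run, are at most half the sum over its concave pieces of length times change of slope. The factor one half is best possible. For general $d$, the $(d+1)/2$-th powers of the violations are summable, and the worst-case number of iterations to reach tolerance $\varepsilon$ is $\Theta(\varepsilon^{-(d+1)/2})$. The order drops to $\Theta(\varepsilon^{-d/2})$ when the non-convexity is confined to the objective. The bound $O(\varepsilon^{-d/2})$ also holds for each compact instance with univariate or concave Lipschitz terms that satisfies a first-order regularity condition.

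**Key words.** mixed-integer nonlinear programming, global optimization, separable, inner approximation, iteration complexity

**AMS(MOS) subject classifications.** 65K05, 90C11, 90C26, 90C60

## 1. Introduction

A non-convex mixed-integer nonlinear program (MINLP) can be solved through a sequence of mixed-integer relaxations, each refined near the solution of the previous one (see, for example, [1, 2, 12]). The SC-MINLP algorithm of D'Ambrosio, Lee and Wächter [4] does this when the non-convexity is a sum of univariate terms. Its refinement rule is very simple: the solution of the relaxation becomes a breakpoint. Later work strengthened the formulation of its relaxations [3, 14], and Sinha, Das, Anand and Jayaswal [13] used the same rule for multivariate concave objectives.

Theorem 2.1 of [4] states that, for Lipschitz terms, the algorithm either stops at a global solution or has only global solutions as limit points. It gives no rate, and the rates that we know of concern other rules.

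- Grübel, Krug, Schmidt and Wollner [6, Theorem 3.7], extending [12], treat general Lipschitz functions of $d$ variables. They keep each splitting point away from the boundary of its box and obtain, with bisection, order $\varepsilon^{-d}$.
- Inner approximation of convex functions and bodies attains order $\varepsilon^{-d/2}$ when the new points are chosen for their approximation quality; see Rote [11] for $d=1$ and Kamenev [7].
- Pirani [10, Theorem 7.2] obtains order $\varepsilon^{-d/2}$ for tangent cuts of a smooth convex function, added in any order.

SC-MINLP uses secants, and its breakpoints are dictated by the relaxation. For this rule, a packing argument along the lines of the proof in [4] gives order $\varepsilon^{-d}$. For $d=1$, that argument also loses a factor equal to the number of terms in a constraint.

We find the exact order. Each concave piece $j$ has a size $\lambda_j$, which for $d=1$ is its length times its change of slope. Let $\Lambda_i$ be the total size of the pieces in constraint $i$, and let $\Lambda:=\sum_i\Lambda_i$. Assume that the terms are Lipschitz on their concave pieces and that the relaxations are solved exactly. Then the worst-case number of iterations with a constraint violation above $\varepsilon$ is as follows.

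| non-convexity in | $d=1$ | $d\ge2$ |
|---|---|---|
| the constraints | $\Lambda/(2\varepsilon)$ | $\sum_i(\Lambda_i/\varepsilon)^{(d+1)/2}$ |
| the objective only | $\sum_j\min\{\lambda_j/\varepsilon,\sqrt{\lambda_j/\varepsilon}\}$ | $(\Lambda/\varepsilon)^{d/2}$ |

The upper left entry is an upper bound whose constant cannot be improved. The other entries are tight up to factors that depend only on $d$. The lower bounds need $\varepsilon$ small relative to each $\Lambda_i$ in the upper right entry, and they hold up to an additive constant in the second row.

The first row comes from a stronger statement, namely that a power of the violations is summable over the whole run (Theorem 2.3). For $d=1$, that theorem also removes the Lipschitz assumption from the convergence result of [4]. Theorem 2.6 gives the exponent $d/2$ for constrained instances that are regular in a sense defined there.

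The main tool is an inequality for interpolation errors under an arbitrary order of insertion (Lemma 2.2). Its proof uses the Moreau envelope [9] and Minty's variable $x+p$ [8]; a related device goes back to Dudley [5] in polytopal approximation. To our knowledge, the weighted volume estimate that produces the exponent $(d+1)/2$ is new. All of our bounds count major iterations, and not the work of solving a relaxation.

The framework and the upper bounds are in §2. The matching instances are in §3.

## 2. The algorithmic framework

We consider

$$\min\Big\{C\cdot x\ :\ x\in X,\quad c_i(x):=r_i(x)+\sum_{k\in H(i)}g_{ik}(x)\le0\quad\forall i\in M\Big\},\tag{$\mathcal P$}$$

where $X:=\{x\in\mathbb R^n: f(x)\le0,\ L\le x\le U,\ x_I\text{ integer}\}$, and $f$ and the $r_i$ are convex on $\mathbb R^n$.

Each *term* $g_{ik}$ is a continuous function of at most $d$ variables, which have finite bounds. Its domain is covered by finitely many polytopes, called *pieces*, on each of which it is convex or concave. For a univariate term, the pieces are consecutive intervals. The case $d=1$ is the setting of [4]. Any $C^2$ function of $d$ bounded variables also fits, after subtracting a convex quadratic and adding it to $r_i$.

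### 2.1. The lower-bounding relaxation $\mathcal Q$

Convex pieces are kept as they are. On a concave piece $D$, write the term as $-h$. We regard $D$ as a subset of $\mathbb R^d$, padding with zeros if necessary. Fix a polytope $S$ that contains a subgradient $q(x)$ of $h$ at every $x\in D$; one exists if $h$ is Lipschitz. The *size* of the piece is

$$\lambda:=\operatorname{diam}D\cdot\operatorname{diam}S .$$

For an interval $D=[P_0,P_1]$ we take $S=[h'(P_0+),h'(P_1-)]$.

For a finite nonempty set $B\subseteq D$ of breakpoints, define

$$m_B(x,p):=\min_{b\in B}\big[h(b)-h(x)-p\cdot(b-x)\big],\qquad e_B(x):=\max_{p\in S}m_B(x,p).$$

We replace $h$ by

$$h_B(x):=h(x)+e_B(x)=\max_{p\in S}\ \min_{b\in B}\big[h(b)+p\cdot(x-b)\big].$$

We have $m_B(x,q(x))\ge0$, and $m_B(x,p)\le(q(b)-p)\cdot(b-x)$ for each $b\in B$. Hence

$$0\le e_B\le\lambda,\qquad e_B=0\ \text{ on }B,\qquad e_{B'}\le e_B\ \text{ for }B'\supseteq B.\tag{2.1}$$

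If $D$ is an interval whose endpoints lie in $B$, then $h_B$ is the piecewise-linear interpolant used in [4]. In general, $h_B$ is the inner approximation used in [13], with its slopes restricted to $S$.

**Example 1.** *For $h(x)=|x|^2$ on $D=[0,1]^d$, take $S=[0,2]^d$, so that $\lambda=2d$. Writing $p=2c$ gives*

$$e_B(x)=\max_{c\in D}\big[\operatorname{dist}(c,B)^2-|x-c|^2\big].\tag{2.2}$$

*The restriction on the slopes matters. Let $d=2$, start with the four vertices, and insert points $(1/2,\delta_s)$ with $\delta_{s+1}/\delta_s\to0$. With unrestricted slopes, the errors at the inserted points tend to $1/4$.*

At iteration $l$, the error of a term at $x$ is the largest value of $e_B$ over its concave pieces that contain $x$, and it is zero if there are none. Let $E_i^l(x)$ be the sum of these errors over the terms of constraint $i$. The relaxation is

$$\min\big\{C\cdot x\ :\ x\in X,\quad c_i(x)-E_i^l(x)\le0\quad\forall i\in M\big\}.\tag{$\mathcal Q^l$}$$

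Each $h_B$ is the value function of a linear program, and so it is a maximum of finitely many affine functions. Thus $\mathcal Q^l$ can be written as a convex MINLP, with binary variables that select a piece and an affine function for each term.

### 2.2. The restriction $\mathcal R$ and the refinement

Let $x^l$ solve $\mathcal Q^l$, and put

$$LB_l:=C\cdot x^l,\qquad v_i^l:=\max\{0,c_i(x^l)\},\qquad v^l:=\max_iv_i^l .$$

As in [4], the restriction $\mathcal R$ is $\mathcal P$ with the integer variables fixed at their values in $x^l$. A local solution $\bar x^l$ of $\mathcal R$, if one is found, gives an upper bound.

**Algorithm 1 (SC-MINLP).** Give each concave piece its vertices as breakpoints, and set $UB:=+\infty$. For $l=1,2,\dots$:

1. Solve $\mathcal Q^l$. If it is infeasible, report that $\mathcal P$ is infeasible and stop.
2. If $v^l$ is at most the feasibility tolerance, return $x^l$.
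3. Solve $\mathcal R$ locally and update $UB$. If $UB-LB_l$ is at most the gap tolerance, return the incumbent.
4. Add the relevant coordinates of $x^l$ and $\bar x^l$ as breakpoints to every concave piece that contains them.

For $d=1$ this is the algorithm of [4], except that we perform test 2 even when the lower bound has not increased.

Let $N(\varepsilon)$ be the number of iterations with $v^l>\varepsilon$. With feasibility tolerance $\varepsilon$, the algorithm performs at most $N(\varepsilon)+1$ iterations.

### 2.3. Convergence analysis

We make the following assumptions.

A1. Each term is Lipschitz on its concave pieces.

A2. Each $\mathcal Q^l$ is solved to global optimality or found to be infeasible.

A3. Step 4 always adds $x^l$, and breakpoints are never removed. Any finite number of other breakpoints may be added.

The tolerances may be zero, and we do not assume that $\mathcal P$ is feasible. We begin with a single piece. Put

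$$\psi(\alpha,\beta):=\gamma\Big(1+\ln\frac{\alpha+\beta}{2\gamma}\Big),\qquad\gamma:=\min\{\alpha,\beta\},$$

with $\psi:=0$ when $\gamma=0$.

**Lemma 2.1.** *Let $h$ be continuous and convex on $[P_0,P_1]$, and let $\mu$ be the measure $h''$ on $(P_0,P_1)$. Let $B_1\subseteq B_2\subseteq\cdots$ be finite sets containing the endpoints, and let $x_s\in B_{s+1}$. Let $e_s$ be the error at $x_s$ of the linear interpolant on $B_s$. Then*

$$\sum_se_s\le\int\psi(u-P_0,P_1-u)\,d\mu(u).$$

*The integral is at most $\lambda/2$ if $h$ is Lipschitz, and it is finite if $h$ is Hölder continuous. In every case, $e_s\to0$ if the sequence is infinite.*

*Proof.* Suppose that $x_s$ lies between consecutive points $b<b'$ of $B_s$. The Green's function formula for the interpolation error gives $e_s=\int G_s\,d\mu$, where

$$G_s(u):=\frac{(\min\{x_s,u\}-b)(b'-\max\{x_s,u\})}{b'-b}\quad\text{for }u\in(b,b'),$$

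and $G_s:=0$ elsewhere.

We first check that $\partial\psi/\partial\beta\ge\alpha/(\alpha+\beta)$. Equality holds for $\beta\ge\alpha$. For $\beta<\alpha$, put $\theta:=\beta/(\alpha+\beta)$. The derivative is then $\theta-\ln(2\theta)$, which is at least $1-\theta$. By symmetry, $\psi$ is nondecreasing in both arguments.

Fix $u$. Let $\alpha_s$ and $\beta_s$ be the distances from $u$ to $B_s\cap[P_0,u]$ and to $B_s\cap[u,P_1]$. Suppose that $G_s(u)>0$ and, by symmetry, that $x_s\ge u$. With $\beta':=x_s-u$ we have $\beta_{s+1}\le\beta'$, and

$$G_s(u)=\frac{\alpha_s(\beta_s-\beta')}{\alpha_s+\beta_s}\le\psi(\alpha_s,\beta_s)-\psi(\alpha_s,\beta')\le\psi(\alpha_s,\beta_s)-\psi(\alpha_{s+1},\beta_{s+1}).$$

The outer inequality also holds when $G_s(u)=0$. Summing gives $\sum_sG_s(u)\le\psi(u-P_0,P_1-u)$, and integrating proves the bound.

Because $1+\ln y\le y$, we have $\psi(\alpha,\beta)\le(\alpha+\beta)/2$. This gives the bound $\lambda/2$.

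If $h$ is Hölder with exponent $\kappa$, then its slopes at distance $\rho$ from the nearer endpoint are $O(\rho^{\kappa-1})$. The points at distance of order $2^{-k}$ therefore contribute $O((k+1)2^{-k\kappa})$ to the integral, and these contributions are summable.

Finally, $G_s\to0$ pointwise, and $G_s(u)\le\min\{u-P_0,P_1-u\}$. The integral of this majorant is twice the error of the chord at the midpoint of $[P_0,P_1]$, so it is finite. Dominated convergence gives $e_s\to0$. □

The next lemma holds in every dimension. It compares the error at the time a point is inserted with the error at the same point at a fixed earlier time.

**Lemma 2.2.** *Let $(D,h,S)$ be a concave piece of size $\lambda$. Let $B_0\subseteq B_1\subseteq\cdots$ be finite nonempty subsets of $D$, and let $x_s\in B_{s+1}$ for $s\ge1$. Put $e_s:=e_{B_s}(x_s)$ and $\bar e_s:=e_{B_0}(x_s)$. Then*

$$\sum_{s:\,e_s>0}\frac{e_s^{(d+1)/2}}{\bar e_s^{\,1/2}}\le45\,(6\lambda)^{d/2}.$$

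*Proof.* By (2.1), we may assume that $\lambda>0$. Scaling $x$ by a factor and $p$ by its reciprocal leaves the errors unchanged, so we may also assume that $\operatorname{diam}D=\operatorname{diam}S=\sqrt\lambda$.

For $B$ finite or $B=D$, and for $z\in\mathbb R^d$, define

$$\Phi_B(z):=\min_{p\in S}\Big[\max_{b\in B}\big(p\cdot b-h(b)\big)+\tfrac12|z-p|^2\Big].$$

This function is continuous in $z$ and nondecreasing in $B$. For $x\in D$, put $\ell_x(z):=z\cdot x-h(x)-\frac12|x|^2$. Completing the square gives

$$\Phi_B(z)=\ell_x(z)+\min_{p\in S}\Big[\tfrac12|z-x-p|^2-m_B(x,p)\Big].\tag{2.3}$$

In particular, since $m_D(x,q(x))=0$,

$$\Phi_B(z)\ge\ell_x(z)-e_B(x),\qquad\Phi_D(z)\le\ell_x(z)+\tfrac12|z-x-q(x)|^2.\tag{2.4}$$

*Step 1: disjoint regions.* Fix $s$ with $e_s>0$. Write $x:=x_s$ and $q:=q(x)$, and choose $p\in S$ with $m_{B_s}(x,p)=e_s$. Put

$$r:=\sqrt{e_s/2},\qquad R:=|p-q|,\qquad p_\theta:=q+\theta(p-q).$$

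The function $m_{B_s}(x,\cdot)$ is concave, and it is nonnegative at $q$. Hence $m_{B_s}(x,p_\theta)\ge r^2$ for $\theta\in[\frac12,1]$.

Let $Z_s$ be the union of the balls of radius $r$ centered at the points $x+p_\theta$, $\theta\in[\frac12,1]$. By (2.3), $\Phi_{B_s}\le\ell_x-r^2/2$ on $Z_s$. By (2.4), $\Phi_{B_{s+1}}\ge\ell_x$. Therefore the set

$$T_s:=\{(z,y)\ :\ z\in Z_s,\ \ \ell_x(z)-r^2/2<y<\ell_x(z)\}$$

lies strictly between the graphs of $\Phi_{B_s}$ and $\Phi_{B_{s+1}}$. It follows that the sets $T_s$ are pairwise disjoint.

*Step 2: the weight of one region.* On the set $\Phi_{B_0}(z)<y<\Phi_D(z)$, which contains every $T_s$, define

$$W(z,y):=\big[(y-\Phi_{B_0}(z))(\Phi_D(z)-y)\big]^{-1/2}.$$

For $(z,y)\in T_s$, the inequalities (2.4) give

$$y-\Phi_{B_0}(z)\le\bar e_s,\qquad\Phi_D(z)-y\le\tfrac12(R+r)^2+\tfrac12r^2\le(R+r)^2.$$

The centers that define $Z_s$ form a segment of length $R/2$. So $Z_s$ contains $1+\lfloor R/(4r)\rfloor\ge(R+r)/(5r)$ balls of radius $r$ with disjoint interiors. Writing $\omega$ for the volume of the unit ball, we obtain

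$$\int_{T_s}W\ \ge\ \frac{\omega r^{d-1}(R+r)}5\cdot\frac{r^2}2\cdot\frac1{\bar e_s^{\,1/2}(R+r)}\ =\ \frac{\omega\,r^{d+1}}{10\,\bar e_s^{\,1/2}}.\tag{2.5}$$

*Step 3: the total weight.* For fixed $z$, the integral of $W$ over $y$ equals $\pi$ whenever the range of $y$ is nonempty. By (2.1), each $Z_s$ lies within distance $\sqrt{\lambda/2}$ of $D+S$. That neighborhood has diameter at most $(2+\sqrt2)\sqrt\lambda$. By the isodiametric inequality, its volume is at most $\omega(1+1/\sqrt2)^d\lambda^{d/2}$.

Summing (2.5) over $s$ and substituting $r^2=e_s/2$, we find that the sum in the lemma is at most

$$10\sqrt2\,\pi\,(1+\sqrt2)^d\lambda^{d/2}\le45\,(6\lambda)^{d/2}.\qquad\square$$

To apply the lemmas to a run, we assign errors to pieces. For each iteration $s$ and each term with positive error at $x^s$, *select* one concave piece at which this error is attained. Let $e_{js}$ be that error if piece $j$ is selected, and let $e_{js}:=0$ otherwise. If $J(i)$ is the set of concave pieces of constraint $i$, then

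$$v_i^s\le E_i^s(x^s)=\sum_{j\in J(i)}e_{js}.\tag{2.6}$$

By A3, the lemmas apply to piece $j$ along any set of iterations in which it is selected. (If the run is finite, we imagine that step 4 is also carried out in its last iteration.) Recall that $\Lambda_i=\sum_{j\in J(i)}\lambda_j$ and $\Lambda=\sum_i\Lambda_i$.

**Theorem 2.3.** *Under A1–A3, every run of Algorithm 1 has the following properties.*

(a) *If $d=1$, then $\sum_lv_i^l\le\Lambda_i/2$ for each $i\in M$. Hence $N(\varepsilon)\le\Lambda/(2\varepsilon)$.*

(b) *For every $d$, we have $\sum_l(v_i^l)^{(d+1)/2}\le19\,(6\Lambda_i)^{(d+1)/2}$ for each $i\in M$. Hence*
$$N(\varepsilon)\le19\sum_{i\in M}(6\Lambda_i/\varepsilon)^{(d+1)/2}.$$

(c) *If the run is infinite, then $v^l\to0$, and every limit point of $(x^l)$ is a global solution of $\mathcal P$.*

*If $d=1$ and linear interpolants are used, then* (c) *holds without A1. If, in addition, the terms are Hölder continuous, then $\sum_lv^l<\infty$.*

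*Proof.* Part (a) follows from (2.6) and Lemma 2.1.

For (b), use Lemma 2.2 with $\bar e_s\le\lambda_j$. Since $45/\sqrt6<19$, this gives

$$\sum_se_{js}^{(d+1)/2}\le19\,(6\lambda_j)^{(d+1)/2}.$$

Now apply Minkowski's inequality in $\ell^{(d+1)/2}$ to (2.6).

Part (b) gives $v^l\to0$. By continuity and the closedness of $X$, every limit point is feasible. It is optimal because $C\cdot x^l\le\operatorname{val}(\mathcal P)$ for all $l$. The final statements follow in the same way from the last two assertions of Lemma 2.1. □

### 2.4. Faster convergence

So far we have used only $\bar e_s\le\lambda$. Half a power of $\varepsilon$ is gained when the later iterates lie where the earlier relaxation was already accurate.

**Lemma 2.4.** *Assume A1–A3. Let $E^l$ be the total error of some family of terms, let $J$ be the set of their concave pieces, and put $\Lambda_J:=\sum_{j\in J}\lambda_j$. Let $T$ be a set of iterations with first element $t$. Suppose that, for some $\eta,K>0$,*

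$$E^s(x^s)>\eta\quad\text{and}\quad E^t(x^s)\le K\eta\qquad\text{for all }s\in T.$$

*Then*

$$|T|\le\sum_{j\in J}\min\Big\{\frac{\lambda_j}{2\eta},\ 45\sqrt{\frac{6K\lambda_j}\eta}\Big\}\quad\text{if }d=1,\qquad\quad|T|\le45\sqrt K\,\Big(\frac{6\Lambda_J}\eta\Big)^{d/2}\quad\text{if }d\ge2.$$

*Proof.* If piece $j$ is selected at iteration $s$, let $\bar e_{js}$ be its error at $x^s$ with the breakpoints of iteration $t$. Otherwise let $\bar e_{js}:=0$. For $s\in T$ we then have $\sum_je_{js}>\eta$ and $\sum_j\bar e_{js}\le K\eta$.

If $d=1$, then Lemmas 2.1 and 2.2 give

$$\sum_{s\in T}e_{js}\le\min\big\{\lambda_j/2,\ 45\sqrt{6K\eta\lambda_j}\big\}.$$

Sum over $j$ and divide by $\eta$.

If $d\ge2$, put $a_{js}:=(e_{js}^{d+1}/\bar e_{js})^{1/d}$ for selected pieces and $a_{js}:=0$ otherwise. Lemma 2.2 says that $(a_{js})_{s\in T}$ has $\ell^{d/2}$-norm at most $45^{2/d}\cdot6\lambda_j$. For $s\in T$, Hölder's inequality gives

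$$\eta<\sum_je_{js}\le\Big(\sum_ja_{js}\Big)^{d/(d+1)}(K\eta)^{1/(d+1)},$$

so $\sum_ja_{js}>\eta K^{-1/d}$. Minkowski's inequality in $\ell^{d/2}$ now yields $|T|^{2/d}\eta K^{-1/d}\le45^{2/d}\cdot6\Lambda_J$, which is the claim. □

We say that the non-convexity is *confined to the objective* if each constraint $i\in M$ has its own free continuous variable $w_i$ of cost $1$, which occurs in no other constraint and enters $r_i$ as a summand $-w_i$. The continuous knapsack model of [4, §3.3] has this form.

**Theorem 2.5.** *Assume A1–A3, and let the non-convexity be confined to the objective. Then the number of iterations with $\sum_iv_i^l>\varepsilon$, and hence also $N(\varepsilon)$, is at most*

$$\sum_j\min\Big\{\frac{\lambda_j}\varepsilon,\ 753\sqrt{\frac{\lambda_j}\varepsilon}\Big\}\quad\text{if }d=1,\qquad\quad180\,\Big(\frac{6\Lambda}\varepsilon\Big)^{d/2}\quad\text{if }d\ge2.$$

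*Proof.* Put $F(x):=C\cdot x+\sum_ic_i(x)$ and $E^l:=\sum_iE_i^l$. Neither function depends on the $w_i$. At a solution of $\mathcal Q^l$, all of the relaxed constraints are tight. Hence

$$LB_l=\min_X\,(F-E^l)=F(x^l)-E^l(x^l),\qquad\sum_iv_i^l=E^l(x^l).$$

Let $T$ be the set of iterations with $\eta<E^l(x^l)\le2\eta$, and let $t$ be its first element. For $s\in T$ we have $LB_s\le F(x^t)\le LB_t+2\eta$. Therefore

$$E^t(x^s)\le F(x^s)-LB_t=E^s(x^s)+LB_s-LB_t\le4\eta .$$

Apply Lemma 2.4 with $K=4$, and sum the geometric series over $\eta=2^k\varepsilon$, $k\ge0$. □

We now return to general constraints. For a global solution $x^*$, let $A(x^*):=\{i\in M:c_i(x^*)=0\}$. Let $X(x^*)$ be the convex set of points of $X$ that have the same integer coordinates as $x^*$. We call $x^*$ *regular* if the $c_i$ with $i\in A(x^*)$ are continuously differentiable near $x^*$ and the following conditions hold.

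R1. Some $\hat x\in X(x^*)$ satisfies $\nabla c_k(x^*)\cdot(\hat x-x^*)<0$ for all $k\in A(x^*)$.

R2. For each $i\in A(x^*)$, some $\hat x\in X(x^*)$ satisfies $C\cdot(\hat x-x^*)<0$ and $\nabla c_k(x^*)\cdot(\hat x-x^*)<0$ for all $k\in A(x^*)\setminus\{i\}$.

For smooth data, both conditions follow from linear independence of the active gradients and strict complementarity in the problem with the integer variables fixed. No second-order condition is imposed, and the solutions need not be isolated.

**Theorem 2.6.** *Assume A1–A3. Let $X$ be compact and $\mathcal P$ feasible, and let every global solution be regular. Suppose that each term is Lipschitz and is either univariate or has a single piece. Then $N(\varepsilon)=O(\varepsilon^{-d/2})$ as $\varepsilon\to0$, with a constant that depends only on the instance and on the sets $S$.*

*Proof.* The relaxed functions $c_i-E_i^l$ are Lipschitz on the convex hull of $X$, with a constant independent of the breakpoints. Indeed, a univariate relaxed term is continuous and consists of chords and arcs of the original term, and the slopes of any $h_B$ lie in $S$.

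We claim that there are $K,\eta_0>0$ such that, in every run,

$$t\le s,\quad v_i^s>0,\quad\eta:=\max\{v^t,v^s\}\le\eta_0\quad\Longrightarrow\quad E_i^t(x^s)\le K\eta.\tag{2.7}$$

Suppose not. Then there is a sequence of runs and of indices $t,s,i$ along which $\eta\to0$ and $E_i^t(x^s)/\eta\to\infty$. Passing to a subsequence, we may assume that $i$ is fixed, that $x^s\to x^*$, and that $x^t\to x^{**}$. As in Theorem 2.3(c), both limits are global solutions. Also $i\in A(x^*)$, and eventually $x^s\in X(x^*)$ and $x^t\in X(x^{**})$. The statements below hold far enough along the sequence.

Take $\hat x$ from R1 at $x^{**}$. By continuity of the gradients, there is a fixed $\kappa>0$ such that, for small $\tau$, the step from $x^t$ to $x^t+\tau(\hat x-x^t)$ lowers each $c_k$ with $k\in A(x^{**})$ by at least $\kappa\tau$. The step stays in $X$, and the other $c_k$ remain negative. The choice $\tau=\eta/\kappa$ therefore gives a feasible point of $\mathcal P$. Hence, for a constant $K_1$,

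$$LB_t\ge\operatorname{val}(\mathcal P)-K_1\eta .$$

Next take $\hat x$ from R2 at $x^*$ for the index $i$, and put $x':=x^s+K_2\eta(\hat x-x^s)\in X$. For a fixed $\kappa'>0$, this step lowers the objective, and each $c_k$ with $k\in A(x^*)\setminus\{i\}$, by at least $\kappa'K_2\eta$. Fix $K_2$ so that $\kappa'K_2>\max\{1,K_1\}$. Then $c_k(x')\le0$ for all $k\ne i$, and

$$C\cdot x'\le\operatorname{val}(\mathcal P)-\kappa'K_2\eta<LB_t .$$

For the remaining constraint, the Lipschitz property gives

$$c_i(x')-E_i^t(x')\le\eta-E_i^t(x^s)+O(\eta)<0 .$$

So $x'$ is feasible for $\mathcal Q^t$ with value below $LB_t$. This contradiction proves (2.7).

Now let $\eta\le\eta_0/2$ and $i\in M$. By (2.6) and (2.7), Lemma 2.4 applies, with constant $2K$, to the set of iterations with $v_i^l>\eta$ and $v^l\le2\eta$. This set therefore has $O(\eta^{-d/2})$ elements. Sum over $i$ and over $\eta=2^k\varepsilon\le\eta_0/2$. Every remaining iteration with $v^l>\varepsilon$ has $v^l>\eta_0/2$, and Theorem 2.3 bounds their number independently of $\varepsilon$. □

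## 3. Worst-case instances

In this section, both tolerances equal $\varepsilon$, and only $x^l$ and $\bar x^l$ are added as breakpoints. The solver for $\mathcal R$ either fails or returns a local solution. The bounds hold however ties are broken.

In each instance, the concave terms are cancelled by equal convex terms placed in $r_i$. The algorithm does not see this cancellation, but it makes the runs easy to follow. All of the instances are feasible, so by Theorem 2.3 each run ends with test 2 or test 3.

### 3.1. Non-convex constraints

We force the iterates to cross a cube slowly. The following lemma counts the breakpoints that they leave behind.

**Lemma 3.1.** *In Example 1, let $0\le a<1$, $0<\rho\le(1-a)/3$ and $0<\delta\le3\rho^2$. Suppose that no point of $B$ has first coordinate in $(a,1)$, and that $e_B(x)<\delta$ whenever $x_1=a$. Then at least $(4\delta)^{-(d-1)/2}$ points of $B$ have first coordinate in $(a-\delta/(2\rho),\,a]$.*

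*Proof.* For $u\in[0,1]^{d-1}$, apply (2.2) with $x=(a,u)$ and $c=(a+\rho,u)$. We obtain $b=(b_1,b')\in B$ with $|b-c|^2<\rho^2+\delta\le4\rho^2$. This excludes $b_1=1$, so $b_1\le a$. From

$$(\rho+a-b_1)^2+|b'-u|^2<\rho^2+\delta$$

we get $a-b_1<\delta/(2\rho)$ and $|b'-u|<\sqrt\delta$. One point $b$ can serve a set of points $u$ of volume at most $(2\sqrt\delta)^{d-1}$. □

**Proposition 3.2.** *For all $d$, all $\varepsilon>0$ and all prescribed sizes $\Lambda_i\ge72d\varepsilon$, there is an instance with quadratic terms for which*

$$N(\varepsilon)\ge\frac13\sum_{i\in M}\Big(\frac{\Lambda_i}{24d\varepsilon}\Big)^{(d+1)/2}.$$

*Proof.* Put $\delta:=3\varepsilon$, $\gamma_i:=\Lambda_i/(2d)$ and $\delta_i:=\delta/\gamma_i\le1/12$. With blocks $x^{(i)}\in[0,1]^d$, consider

$$\begin{array}{ll}\min& y+\delta\sum_ix^{(i)}_1\\[2pt] \text{subject to}&\big(\gamma_i|x^{(i)}|^2+\delta\sigma_i-y\big)-\gamma_i|x^{(i)}|^2\le0\quad\forall i\in M;\\[2pt] &x^{(i)}_k\le\sigma_i\ \ \forall i,k;\qquad\sum_i\sigma_i=1;\qquad\sigma_i\in\{0,1\};\qquad y\ge0.\end{array}$$

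The optimal value is $\delta$. Each restriction $\mathcal R$ is equivalent to a linear program, and its solutions have $x_1^{(i)}=0$ for all $i$.

While $LB_l\le\delta/2$, both the violation and the gap are at least $\delta/2>\varepsilon$. Hence, for each $a\in(0,\frac12]$, there is a first iteration $l$ with $LB_l>\delta a$. All earlier iterates have $x_1^{(i)}\le a$ for every $i$.

A point with $\sigma_i=1$, $x_1^{(i)}=a$ and $y=0$ costs $\delta a$, so it is infeasible for $\mathcal Q^l$. It satisfies the constraints other than constraint $i$. Therefore $e_B(x^{(i)})<\delta_i$, where $B$ is the breakpoint set of block $i$ and $e_B$ is given by (2.2). Lemma 3.1 with $\rho=1/6$ gives at least $(4\delta_i)^{-(d-1)/2}$ breakpoints with first coordinate in $(a-3\delta_i,a]$.

Take $a=3k\delta_i$ for $k=1,\dots,\lfloor1/(6\delta_i)\rfloor$. This gives at least $1/(12\delta_i)$ disjoint slabs, and hence at least $\frac13(4\delta_i)^{-(d+1)/2}$ breakpoints. Each of them comes from a different iteration with $\sigma_i=1$ and violation above $\varepsilon$. Summing over $i$ completes the proof. □

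The instance above depends on $\varepsilon$. Fixed instances come arbitrarily close to the same exponent, so the regularity hypothesis in Theorem 2.6 cannot be dropped.

**Proposition 3.3.** *Let $\kappa\ge4$ be an even integer. For the instance*

$$\min\big\{x_1\ :\ \big(|x|^2+(1-x_1)^\kappa\big)-|x|^2\le0,\ \ x\in[0,1]^d\big\},$$

*we have $N(\varepsilon)=\Omega(\varepsilon^{-(d+1)/2+2/\kappa})$ as $\varepsilon\to0$.*

*Proof.* All feasible points have $x_1=1$. Put $\tau:=(2\varepsilon)^{1/\kappa}$ and $\delta:=(2\tau)^\kappa$. While $x_1^l\le1-\tau$, both the violation and the gap exceed $\varepsilon$.

For $a\in[1-2\tau,1-\tau]$, consider the first iteration with $x_1^l>a$. The points with $x_1=a$ are then infeasible for $\mathcal Q^l$, so their errors are less than $\delta$. For small $\varepsilon$, Lemma 3.1 applies with $\rho=\tau/3$. The interval $(1-2\tau,1-\tau]$ holds at least $\tau^2/(3\delta)$ disjoint slabs of width $3\delta/(2\tau)$. Hence

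$$N(\varepsilon)\ge\frac{\tau^2}{3\delta}\,(4\delta)^{-(d-1)/2}.\qquad\square$$

### 3.2. The univariate constant

**Proposition 3.4.** *For each integer $\nu\ge2$, there are an instance with a single smooth univariate term and a tolerance $\varepsilon>0$ such that $N(\varepsilon)\ge(1-1/\nu)^2\,\Lambda/(2\varepsilon)$.*

*Proof.* Let $h$ be smooth and convex on $\mathbb R$, with $h(x)=|x|$ for $|x|\ge1/\nu$. On the piece $[-1,1]$ we have $\Lambda=4$.

Using one binary variable for the sign, we restrict $x$ by linear constraints to the points $\pm k/\nu^2$, where $k$ is an integer variable in $[\nu,\nu^2]$. Put

$$\delta:=\frac1{\nu^2}\cdot\frac{2\nu}{2\nu+1},\qquad\varepsilon:=\frac{1-1/\nu}{\nu^2}<\delta .$$

We minimize $-k+2\nu^2y/\delta$ subject to $y\ge0$ and $(h(x)+\delta-y)-h(x)\le0$. The optimal value is $\nu^2$. The restriction $\mathcal R$ fixes $x$, so it supplies no further breakpoints.

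We show by induction that the iterates visit the remaining grid points in order of decreasing $k$. A grid point that is already a breakpoint costs at least $\nu^2$ in $\mathcal Q^l$. Consider an unvisited point with the largest $k$, say $x=k/\nu^2$. Its neighboring breakpoints are $\beta=(k+1)/\nu^2$ and $-\alpha$, where $\alpha\in\{k/\nu^2,\beta\}$. Its error is

$$\frac{2\alpha(\beta-x)}{\alpha+\beta}\ge\frac1{\nu^2}\cdot\frac{2k}{2k+1}\ge\delta .$$

So this point is feasible for $\mathcal Q^l$ with $y=0$ and cost $-k$, and every optimal solution is of this kind. The violation is $\delta>\varepsilon$, and the gap exceeds $\nu^2$. Thus $N(\varepsilon)\ge2(\nu^2-\nu)$, which is the stated bound. □

### 3.3. Non-convex objectives

**Proposition 3.5.** *The following bounds are attained by instances whose non-convexity is confined to the objective.*

(a) *For all $d$ and $\Lambda>0$, one instance has $N(\varepsilon)\ge\frac12\big[(\Lambda/(8d\varepsilon))^{d/2}-2^d\big]$ for every $\varepsilon>0$.*

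(b) *For $d=1$, every $\varepsilon>0$ and all prescribed sizes $\lambda_j>0$, some instance has*
$$N(\varepsilon)\ge\frac1{64}\sum_j\min\Big\{\frac{\lambda_j}\varepsilon,\sqrt{\frac{\lambda_j}\varepsilon}\Big\}-\frac12 .$$

*Proof.* (a) With $\gamma:=\Lambda/(2d)$, minimize $w$ subject to $(\gamma|x|^2-w)-\gamma|x|^2\le0$ and $x\in[0,1]^d$. The optimal value is $0$. The violation equals the largest error of the relaxation, and the gap is at least as large.

At termination, (2.2) with $c=x$ therefore gives $\operatorname{dist}(x,B)^2\le\varepsilon/\gamma$ throughout the cube. Hence $|B|\ge(\gamma/(4\varepsilon))^{d/2}$. On the other hand, $|B|\le2^d+2N(\varepsilon)$.

(b) Use the terms $-\frac12\lambda_jx_j^2$ on $[0,1]$ in a single constraint, and cancel them as in (a). Let each term with $\lambda_j\ge32\varepsilon$ form a group by itself. Collect the other terms into groups of total size in $[32\varepsilon,64\varepsilon)$. This leaves a remainder of total size below $32\varepsilon$, whose variables we constrain to be zero. If there is no group, the claim is trivial.

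Otherwise, constrain the variables in each group $G$ to be equal and at most $\sigma_G$, where the $\sigma_G$ are binary and sum to $1$. An iteration then adds at most two breakpoints to each term of the chosen group, and none elsewhere.

Let $\lambda_G$ be the total size of $G$. At termination, the error at the midpoint of each breakpoint interval of $G$ is at most $\varepsilon$. So each such interval has length at most $\sqrt{8\varepsilon/\lambda_G}\le\frac12$. The number $n_G$ of non-final iterations that choose $G$ thus satisfies

$$1+2n_G\ge\sqrt{\lambda_G/(8\varepsilon)}\ge2 .$$

This gives $n_G\ge\frac1{12}\sqrt{\lambda_G/\varepsilon}$ and $n_G\ge1$. Use the first bound for the large terms. For the other groups, use $1\ge\lambda_G/(64\varepsilon)$. The remainder accounts for the term $-\frac12$. □

Adding the bounds $|w|\le\Lambda$ in (a) does not change the runs, and it makes the instance satisfy the hypotheses of Theorem 2.6. The exponent in that theorem is therefore sharp as well.

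## 4. Conclusions

We have replaced the limit-point theorem for SC-MINLP by sharp iteration bounds for the same refinement rule, and we have extended the rule to terms of $d$ variables. With Lipschitz concave pieces and exactly solved relaxations, placing breakpoints at the iterates has worst-case order $\varepsilon^{-(d+1)/2}$. This is half a power more than uniform approximation requires. The extra half power disappears when the non-convexity is confined to the objective, and on the regular instances of Theorem 2.6.

Rules that add further breakpoints can use fewer iterations, and our lower bounds do not apply to them. For $d\ge2$, we have not determined how the best constants depend on $d$.
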